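\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue,linkcolor=blue]{hyperref}

\def\re{\operatorname{Re}}
\def\im{\operatorname{Im}}
\def\capa{\operatorname{cap}}
\def\p{{\mathbb P}}
\def\e{{\mathbb E}}
\def\R{{\mathbb R}}
\def\C{{\mathbb C}}
\def\HH{{\mathbb H}}
\def\d{{\textnormal d}}
\def\ii{{\textnormal i}}
\def\CBF{{\mathcal{CBF}}^{\,\flat}}
\def\m{{\mathfrak m}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{On reflected free L\'evy processes\\ and a free Wiener--Hopf factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct the marginal distributions of an arbitrary non-deterministic free L\'evy process reflected at one or two barriers, as limits of Lindley's recursion, and we find the stationary law. With two barriers, its reciprocal Cauchy transform is a conformal map onto the exterior of a piece of an explicit curve. In particular, it is the arcsine law if and only if the process is symmetric. With one barrier we give a necessary and sufficient condition for a stationary law to exist. This law then satisfies a Wiener--Hopf factorization in which the classical product is replaced by a composition and the ladder height is a free subordinator. For processes without negative jumps we obtain a free Pollaczek--Khinchine formula.
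\end{abstract}

\section{Introduction}\label{section_Intro}

The subject of this paper is a free L\'evy process that is kept by reflection inside a set $I$. Here $I$ is either a compact interval $[a,b]$ with $a<b$, or the half-line $[0,\infty)$, in which case we put $a=0$ and $b=\infty$.

We start with the classical picture. The reflection of a L\'evy process $X$ in $I$ is the limit, as $h\to0$, of Lindley's recursion \cite{Lindley}
\begin{equation}\label{Lindley}
W_{n+1}=p_I\big(W_n+X_{(n+1)h}-X_{nh}\big),\qquad p_I(x):=\max(a,\min(x,b)),
\end{equation}
which describes the content of a queue or of a dam. On the half-line the stationary law is that of $\sup_{t\ge0}X_t$, and it is given by the Wiener--Hopf factorization \cite{Kyprianou}. On a compact interval, finding the stationary law is equivalent to the two-sided exit problem \cite{AAGP}. That problem leads to a matrix factorization \cite{Fourati}, and explicit solutions are known only for special classes of processes.

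Now let $X$ be a free L\'evy process, that is, a family of self-adjoint operators with stationary and freely independent increments \cite{Biane_1998}, and let $\mu^{\boxplus t}$ be the distribution of $X_t$. Recursion \eqref{Lindley} makes sense by functional calculus. If $W_0$ is free from $X$ and has distribution $\sigma$, then $W_n$ has distribution $T_h^n\sigma$, where
\begin{equation}\label{def_T}
T_h\sigma:=(\sigma\boxplus\mu^{\boxplus h})\circ p_I^{-1}.
\end{equation}
By asymptotic freeness \cite{Voiculescu_1991}, this describes a random walk of large unitarily invariant Hermitian matrices whose eigenvalues are moved back into $I$ after each step. On the half-line, $T_h^n\delta_0$ is the distribution of
$$
(Z_1+(Z_2+\dots+(Z_n)_+\dots)_+)_+,\qquad Z_k=X_{kh}-X_{(k-1)h}.
$$
This operator dominates $0,X_h,\dots,X_{nh}$, and for commuting variables it would be their maximum. We therefore call the stationary law on the half-line the law of the {\it free supremum}.

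Our starting point is a theorem of Kuznetsov \cite{Kuznetsov}. He used Kendall's identity to show that the Laplace transform at $w$ of a free regular measure equals $\e[(1-Y_w/w)_+]$ for an associated classical subordinator $Y$. By a formula of Tak\'acs \cite{Takacs}, this is the probability that a dam with input $Y$ and unit release rate, empty at time zero, is empty at time $w$. So free subordinators solve a problem of classical fluctuation theory. This raises the question of whether free L\'evy processes have a fluctuation theory of their own. We show that they do, and that in the free theory even the two-barrier problem has a general solution.

The reason is that, under a free convolution semigroup, the flux of mass through a point $x$ is a fixed harmonic function of the value $F(x)$ of the reciprocal Cauchy transform. In equilibrium the flux vanishes, so $F$ sends $I$ into the zero set of this function. The relevant part of the zero set is a curve, which we call the spine. For every freely infinitely divisible $\mu$ that is not a point mass we prove the following.
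\begin{itemize}
\item The maps $T_h^{\lfloor t/h\rfloor}$ converge to a semigroup $\mathcal R_t$ (Theorem \ref{thm_existence}).
\item On $[a,b]$ this semigroup has a unique stationary law, which attracts every initial law. Its transform $F$ is the conformal map onto the exterior of the piece of the symmetrized spine that has capacity $(b-a)/4$ (Theorem \ref{thm_main}). Every symmetric $\mu$ gives the arcsine law (Corollary \ref{cor_arcsine}).
\item On $[0,\infty)$ a stationary law exists if and only if an explicit integral test holds. In that case $F$ is the conformal map onto one side of the spine, and it is characterized by an equation of Wiener--Hopf type (Theorem \ref{thm_WH}). If there are no negative jumps, this gives a counterpart of Kuznetsov's identity for the free dam (Corollary \ref{cor_PK}).
\end{itemize}
These results concern marginal distributions. We do not construct the reflected process as a family of operators, and we give no formula for finite $t$ or for a fixed step $h$.

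The closest earlier work that we know of deals with free Brownian motion. Bertucci, Lasry and Lions \cite[Section 7.4]{BLL} reflect the Dyson equation at one barrier by penalization, building on the comparison principle of \cite{BDLL}. In the Brownian case the stationary laws are equilibrium measures of a log-gas with hard walls, of the kind studied in \cite{Dean}; see Example 2. We are not aware of earlier results for processes with jumps. The spine and its name are adapted from Kwa\'snicki \cite{Kwasnicki}, who studied the curve along which the exponent of a classical L\'evy process with completely monotone jumps is real. Primitives of Nevanlinna functions and conformal maps were used by Biane \cite{Biane_2019} in a different problem on processes with free increments. The monotone iteration in Lemma \ref{lemma_convergence} follows an idea of Loynes \cite{Loynes}.

The rest of this section collects what we need about free convolution, the spine and the map $T_h$. The theorems are stated and proved in Section \ref{section_Results}, and Section \ref{section_Examples} contains four examples.

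\subsection{Free convolution semigroups}\label{section_free}

Let $\HH$ be the open upper half-plane and $\hat\C$ the Riemann sphere. For a non-zero finite measure $\sigma$ on $\R$ we write
$$
G_\sigma(z):=\int_\R\frac{\sigma(\d x)}{z-x},\qquad F_\sigma(z):=\frac1{G_\sigma(z)}.
$$
An analytic map $F:\HH\to\HH$ is of the form $F_\sigma$ for a probability measure $\sigma$ if and only if $F(\ii y)/(\ii y)\to1$ as $y\to\infty$, and then $\im F(z)\ge\im z$. The Voiculescu transform $\phi_\sigma(z)=F_\sigma^{-1}(z)-z$ is defined in a truncated cone and is additive under $\boxplus$.

We write $\sigma\preceq\sigma'$ if $\sigma(x,\infty)\le\sigma'(x,\infty)$ for all $x$. Convergence of probability measures always means weak convergence. The facts above, and the following two, can be found in \cite{BV}.
\begin{itemize}
\item[(F1)] If $\sigma\preceq\sigma'$, then $\sigma\boxplus\lambda\preceq\sigma'\boxplus\lambda$.
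\item[(F2)] Both the L\'evy distance and the Kolmogorov distance satisfy
$$
\operatorname{dist}(\sigma\boxplus\lambda,\sigma'\boxplus\lambda')\le\operatorname{dist}(\sigma,\sigma')+\operatorname{dist}(\lambda,\lambda').
$$
\end{itemize}
Hence $T_h$ preserves the order $\preceq$ and does not increase the Kolmogorov distance.

{\it Throughout the paper, $\mu$ is freely infinitely divisible and is not a point mass.} The function $\phi=\phi_\mu$ is then analytic in $\HH$, where $\im\phi<0$. It has the L\'evy--Khintchine representation \cite{BNT,BV}
\begin{equation}\label{LK}
\phi(\zeta)=c+\frac v\zeta+\int_\R\Big(\frac{x\zeta}{\zeta-x}-p_{[-1,1]}(x)\Big)\Pi(\d x),
\end{equation}
where $c\in\R$, $v\ge0$ and $\Pi$ is a L\'evy measure. Define the signed tail $N(y):=\Pi(y,\infty)$ for $y>0$ and $N(y):=-\Pi(-\infty,y)$ for $y<0$. Then $\int_{-1}^1|yN(y)|\d y<\infty$, and Fubini's Theorem gives
\begin{equation}\label{LK2}
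\phi(\zeta)=c+\frac v\zeta+\int_\R\Big(\frac{\zeta^2}{(\zeta-y)^2}-{\mathbf 1}_{\{|y|\le1\}}\Big)N(y)\d y.
\end{equation}
We denote by $y_-\le0\le y_+$ the infimum and the supremum of $\{0\}\cup\operatorname{supp}\Pi$. They may be infinite.

As in \cite{Kuznetsov}, $\CBF$ is the class of complete Bernstein functions with no linear term. These are the functions
\begin{equation}\label{def_CBF}
f(z)=d+\int_{(0,\infty)}\frac{xz}{x+z}\,\eta(\d x),\qquad d\ge0,\quad\int_{(0,\infty)}\min(1,x)\eta(\d x)<\infty.
\end{equation}
By \cite{AHS} and \cite[Proposition 1]{Kuznetsov}, the functions $f(-z)$ are exactly the Voiculescu transforms of free regular measures. The corresponding free subordinator has drift $d$ and L\'evy measure $\eta$.

\subsection{The spine}\label{section_spine}

The function
$$
M(\zeta):=-\frac c\zeta-\frac v{2\zeta^2}+\int_{|y|\le1}\Big(\frac1{y-\zeta}+\frac1\zeta\Big)N(y)\d y+\int_{|y|>1}\Big(\frac1{y-\zeta}-\frac1y\Big)N(y)\d y
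$$
is analytic in $\C\setminus[y_-,y_+]$ and real on the real part of this set. It satisfies $M'(\zeta)=\phi(\zeta)/\zeta^2$. We call $J:=\im M$ the {\it flux function}. For $\zeta\in\HH$ we have $J(\zeta)=B(\zeta)\im\zeta/|\zeta|^2$, where
\begin{equation}\label{def_B}
B(\zeta):=c+v\frac{\re\zeta}{|\zeta|^2}+\int_\R\Big(\frac{|\zeta|^2}{|\zeta-y|^2}-{\mathbf 1}_{\{|y|\le1\}}\Big)N(y)\d y.
\end{equation}

For a measure $m$ that integrates $(1+y^2)^{-1}$, put
$$
P[m](z):=\int_\R\frac{\im z}{|z-y|^2}\,m(\d y),\qquad z\in\HH.
$$
Near a real point $y\ne0$, the function $J$ differs by $O(\im\zeta)$ from $P[N\d y]$ with $N$ restricted to a neighbourhood of $y$. Outside a neighbourhood of zero, it differs by $O(1/|\zeta|)$ from $P[N{\mathbf 1}_{\{|y|>1\}}\d y]$. This gives two properties.
\begin{itemize}
\item[(J1)] For each $\epsilon>0$, $J$ is bounded on $\{\im\zeta\ge\epsilon\}$, and $J(\zeta)\to0$ uniformly as $\im\zeta\to\infty$.
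\item[(J2)] $J$ is bounded near each real $y\ne0$ and has non-tangential limit $\pi N(y)$ almost everywhere. Near each point of $(y_-,0)\cup(0,y_+)$, $|J|$ is bounded away from zero.
\end{itemize}

\begin{proposition}\label{prop_spine}
There is a continuous function $\theta:(0,\infty)\to[0,\pi]$ such that $J(re^{\ii\chi})$ has the sign of $\theta(r)-\chi$ for all $r>0$ and $0<\chi<\pi$. Moreover, $\{\theta>0\}=(0,r_+)$ and $\{\theta<\pi\}=(0,r_-)$, where
$$
r_+=\inf\{r>y_+:\phi(r)\le0\},\qquad r_-=\inf\{r>-y_-:\phi(-r)\ge0\}
$$
and $\inf\emptyset=\infty$. At most one of $r_+,r_-$ is finite. The function $\phi$ is decreasing on $(-\infty,y_-)$ and on $(y_+,\infty)$.
\end{proposition}

\begin{proof}
We have $|re^{\ii\chi}-y|^2=r^2-2ry\cos\chi+y^2$ and $yN(y)\ge0$. Since $v>0$ or $\Pi\ne0$, the function $\chi\mapsto B(re^{\ii\chi})$ is strictly decreasing, and this defines $\theta$. For $0<\chi<\pi$, the sets $\{\theta>\chi\}$ and $\{\theta<\chi\}$ are those on which $B(re^{\ii\chi})$ is positive and negative respectively. They are open, so $\theta$ is continuous.

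Formula \eqref{def_B} also defines $B(r)\in(-\infty,\infty]$ for $r>0$, and $B(re^{\ii\chi})\uparrow B(r)$ as $\chi\downarrow0$. Thus $\theta(r)>0$ if and only if $B(r)>0$. We have $B(r)=\infty$ for $r<y_+$ and $B(r)=\phi(r)$ for $r>y_+$. For $r\ge y_+$, the terms $v/r$ and $N(y)(1-y/r)^{-2}$ are non-increasing in $r$. This proves the claims about the positive half-line, and the negative half-line is symmetric. Finally, $\theta=0$ beyond $r_+$ and $\theta=\pi$ beyond $r_-$, so $r_+$ and $r_-$ cannot both be finite.
\end{proof}

\begin{definition}
The {\it spine} of $\mu$ is the simple curve $\gamma(r):=re^{\ii\theta(r)}$, $r>0$, with $\gamma(0):=0$. We put
$$
K_r:=\{\gamma(s),\overline{\gamma(s)}:0\le s\le r\},\qquad K_\infty:=\bigcup_{r>0}K_r,
$$
and we denote by $\Omega_r$ the component of $\hat\C\setminus K_r$ that contains $\infty$.
\end{definition}

The set $\C\setminus K_\infty$ is the disjoint union of the open sets
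$$
D_+:=\{re^{\ii\chi}:|\chi|<\theta(r)\},\qquad D_-:=\{re^{\ii\chi}:\theta(r)<\chi<2\pi-\theta(r)\}.
$$
We have $D_\pm\cap\HH=\{\pm J>0\}$, $D_+\cap\R=(0,r_+)$ and $D_-\cap\R=(-r_-,0)$.

The set $K_r$ is a continuum of diameter at least $r$ contained in a closed disc of radius $r$. Its logarithmic capacity therefore satisfies
\begin{equation}\label{cap_bounds}
r/4\le\capa K_r\le r.
\end{equation}
If $r'>r$, then $\gamma(r')\in\Omega_r\setminus\Omega_{r'}$. So $\capa K_r$ is strictly increasing in $r$, by the Schwarz Lemma. We refer to \cite{Garnett,Pommerenke} for the standard results of function theory used here and below.

\subsection{One step of the recursion}\label{section_step}

For a probability measure $\sigma$ define
$$
A_\sigma(z):=\int_\R\arg(z-x)\sigma(\d x)=P[\sigma(y,\infty)\d y](z),\qquad z\in\HH.
$$
Note that $\sigma\preceq\sigma'$ if and only if $A_\sigma\le A_{\sigma'}$. The next lemma is an integrated form of Voiculescu's complex Burgers equation \cite{Voiculescu_1986}, and it explains the name of $J$.

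\begin{lemma}\label{lemma_flux}
Let $\sigma$ be a probability measure on $\R$ and let $F_t$ be the reciprocal Cauchy transform of $\sigma\boxplus\mu^{\boxplus t}$. Then $F_t(\HH)\subset F_\sigma(\HH)$ and
\begin{equation}\label{flux}
A_{\sigma\boxplus\mu^{\boxplus t}}(z)-A_\sigma(z)=\int_0^tJ(F_s(z))\d s,\qquad z\in\HH.
\end{equation}
\end{lemma}

\begin{proof}
The identity $F_{s+h}^{-1}=F_s^{-1}+h\phi$ gives
\begin{equation}\label{subordination}
F_{s+h}(z)=F_s\big(z-h\phi(F_{s+h}(z))\big)
\end{equation}
on an open set. As $\im\phi<0$, this extends to all of $\HH$, which proves the first claim.

By (F2), $F_s$ is continuous in $s$. Letting $h\downarrow0$ in \eqref{subordination}, we find that $G_s=1/F_s$ has the continuous right derivative
$$
\partial_sG_s=-\phi(F_s)G_s'=(M\circ F_s)'.
$$
Since $A_\sigma$ is the imaginary part of a primitive of $G_\sigma$, the two sides of \eqref{flux} differ by a constant. Taking $z=\ii y$ with $y\to\infty$ and using (J1), we see that the constant is zero.
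\end{proof}

Now let $\sigma$ be supported on $I$ and let $0<h\le1$. Put $\lambda=\sigma\boxplus\mu^{\boxplus h}$ and define the {\it overflow measures}
$$
m_-(\d y):=\lambda(-\infty,y]{\mathbf 1}_{\{y<a\}}\d y,\qquad m_+(\d y):=\lambda(y,\infty){\mathbf 1}_{\{y>b\}}\d y.
$$
Then $A_{T_h\sigma}-A_\lambda=P[m_-]-P[m_+]$, so that
\begin{equation}\label{one_step}
A_{T_h\sigma}-A_\sigma=\int_0^hJ\circ F_s\,\d s+P[m_-]-P[m_+].
\end{equation}
When $b=\infty$, all terms that refer to the upper barrier are omitted, here and below.

Equation \eqref{subordination} with initial law $\delta_0$ gives $F_{\mu^{\boxplus h}}(\ii)=\ii+O(h)$. Hence
$$
\mu^{\boxplus h}(\{|x|\ge1\})\le2\big(1+\im G_{\mu^{\boxplus h}}(\ii)\big)\le C_0h,
$$
where $C_0$ depends only on $\mu$. Since $\delta_a\preceq\sigma\preceq\delta_b$, property (F1) shows that
\begin{equation}\label{density_bound}
\textnormal{the densities of $m_-$ and $m_+$ are at most $C_0h$ outside $[a-1,b+1]$.}
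\end{equation}

The two overflow terms in \eqref{one_step} cannot cancel each other, in the following sense.

\begin{lemma}\label{lemma_cancellation}
Let $m_{k,-}$ and $m_{k,+}$ be locally finite positive measures on $(-\infty,a]$ and $[b,\infty)$ respectively, with densities bounded uniformly in $k$ outside $[a-1,b+1]$. Assume that the sequence $P[m_{k,+}]-P[m_{k,-}]$ is bounded at every point of $\HH$. Then
$$
q_k:=m_{k,-}[a-1,a]+m_{k,+}[b,b+1]
$$
is bounded. Along a subsequence, $P[m_{k,\pm}]\to P[m_\pm]$ for some positive measures $m_-$ on $(-\infty,a]$ and $m_+$ on $[b,\infty)$.
\end{lemma}

\begin{proof}
Suppose that $q_k\to\infty$ along a subsequence. A vague limit point of $(m_{k,+}-m_{k,-})/q_k$ has total variation one, because $a<b$. Its Poisson integral is zero, which is impossible. The last claim follows from Helly's Theorem and the bound on the densities.
\end{proof}

\section{Results}\label{section_Results}

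We first show that the recursion has a limit in continuous time.

\begin{theorem}\label{thm_existence}
Let $t\ge0$, let $h_k\to0$, and let $\sigma_k\to\sigma$ be probability measures on $I$. Then $T_{h_k}^{\lfloor t/h_k\rfloor}\sigma_k$ converges to a probability measure $\mathcal R_t\sigma$ on $I$ that does not depend on the choice of $h_k$ and $\sigma_k$. The maps $\mathcal R_t$ are continuous and satisfy $\mathcal R_{t+s}=\mathcal R_t\mathcal R_s$.
\end{theorem}

\begin{proof}
We interpolate between the steps by setting
$$
\sigma_k(s):=(T_{h_k}^n\sigma_k)\boxplus\mu^{\boxplus(s-nh_k)},\qquad n=\lfloor s/h_k\rfloor.
$$
By (F2), the L\'evy distance between $\sigma_k(s)$ and $T^n_{h_k}\sigma_k$ tends to zero uniformly in $s$. Let $m_{k,\pm}$ be the sums of the overflow measures of the steps completed by time $t$. From \eqref{flux} and \eqref{one_step},
\begin{equation}\label{summed}
A_{\sigma_k(t)}-A_{\sigma_k}=\int_0^tJ\circ F_{\sigma_k(s)}\d s+P[m_{k,-}]-P[m_{k,+}].
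\end{equation}
By (J1) and \eqref{density_bound}, Lemma \ref{lemma_cancellation} applies. So there is a constant $C$, independent of $k$, such that
\begin{equation}\label{push_bound}
P[m_{k,-}](a+x+\ii y)+P[m_{k,+}](b-x+\ii y)\le Cy(x^{-1}+x^{-2}),\qquad x,y>0.
\end{equation}

The sequence $\sigma_k(t)$ is tight. This needs proof only when $b=\infty$. In that case \eqref{summed}, \eqref{push_bound} and (J1) show that $A_{\sigma_k(t)}(x+\ii y)$ is small, uniformly in $k$, if we take first $y$ and then $x$ large. This quantity is at least $\frac\pi2\sigma_k(t)(x,\infty)$.

Next, take a second pair of sequences $h_k'\to0$ and $\sigma_k'\to\sigma$, and assume that $\sigma_k(t)\to\lambda$ and $\sigma_k'(t)\to\lambda'$. We must show that $\lambda=\lambda'$. Fix $\delta,\epsilon>0$ and define
$$
U_k(s,x):=A_{\sigma_k(s)}(x+\ii\epsilon)-A_{\sigma_k'(s)}(x-2\delta+\ii\epsilon),\qquad u_k(s):=\sup_{x\in\R}U_k(s,x)\ge0.
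$$
For any probability measure $\nu$, the function $\pi^{-1}A_\nu(\cdot+\ii\epsilon)$ is the tail function of the convolution of $\nu$ with the Cauchy law of scale $\epsilon$. In particular $u_k(0)\to0$.

Free and classical convolution with a Cauchy law coincide. Also, the quantity $\sup_x(\nu(x,\infty)-\nu'(x,\infty))$ does not increase when $\nu$ and $\nu'$ are freely convolved with the same measure. To see this, apply (F1) and (F2) to the measure whose tail is the larger of the two tails. It follows that $u_k$ does not increase between consecutive points of the grid $h_k{\mathbb N}\cup h_k'{\mathbb N}$.

Consider a point of this grid. If $a+\delta\le x\le b+\delta$, the jump of $U_k(\cdot,x)$ at this point is at most
$$
P[m_-](a+\delta+\ii\epsilon)+P[m_+'](b-\delta+\ii\epsilon).
$$
Here $m_-$ and $m'_+$ are overflow measures of the first and the second scheme at this time, taken to be zero if that scheme makes no step. By \eqref{push_bound}, these bounds add up over $[0,t]$ to at most $C_\delta\epsilon$, where $C_\delta$ does not depend on $k$ or $\epsilon$.

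For the remaining $x$, and for all $s$, we have
$$
U_k(s,x)\le\max\big(\pi-A_{\sigma_k'(s)}(a-\delta+\ii\epsilon),\;A_{\sigma_k(s)}(b+\delta+\ii\epsilon)\big)\le\epsilon/\delta+o(1)
$$
as $k\to\infty$, uniformly in $s$. This holds because both measures are close to measures on $I$. Induction over the grid now gives
$$
\limsup_{k\to\infty}u_k(t)\le(C_\delta+\delta^{-1})\epsilon.
$$
Letting $\epsilon\to0$ and then $\delta\to0$, we obtain $\lambda\preceq\lambda'$. By symmetry $\lambda=\lambda'$.

Since $\sigma_k$ was allowed to vary, a diagonal argument shows that $\mathcal R_t$ is continuous. The semigroup property follows too, because $\lfloor(t+s)/h\rfloor-\lfloor t/h\rfloor-\lfloor s/h\rfloor\in\{0,1\}$ and $T_h\sigma\to\sigma$ as $h\to0$.
\end{proof}

We say that a probability measure $\omega$ on $I$ is {\it attracting} if, for every probability measure $\sigma$ on $I$,
$$
T_h^n\sigma\to\omega\quad\textnormal{whenever }h\to0\textnormal{ and }nh\to\infty.
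$$
A diagonal argument then shows that $\mathcal R_t\sigma\to\omega$ as $t\to\infty$. By Theorem \ref{thm_existence}, an attracting measure is therefore invariant under the semigroup, and it is the only invariant probability measure.

Our main result solves the two-barrier problem. It requires no assumption on $\mu$ beyond the standing one.

\begin{theorem}\label{thm_main}
Let $I=[a,b]$. There is a unique $r>0$ such that
$$
\capa K_r=(b-a)/4,
$$
and there is a unique probability measure $\omega_{[a,b]}$ on $[a,b]$ whose reciprocal Cauchy transform maps $\hat\C\setminus[a,b]$ conformally onto $\Omega_r$. This measure is attracting.
\end{theorem}

The proof rests on two lemmas, which hold on the half-line as well.

\begin{definition}
A probability measure $\omega$ on $I$ is {\it balanced} if
\begin{equation}\label{balanced}
J\circ F_\omega=P[m_+]-P[m_-]\quad\textnormal{in }\HH
\end{equation}
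for some positive measures $m_-$ on $(-\infty,a]$ and $m_+$ on $[b,\infty)$.
\end{definition}

\begin{lemma}\label{lemma_convergence}
Assume that there is at most one balanced measure on $I$. Let $\bar\sigma$ be a probability measure on $I$ with $T_h\bar\sigma\preceq\bar\sigma$ for all $h>0$. Then a balanced measure $\omega$ exists. For every probability measure $\sigma\preceq\bar\sigma$ on $I$, we have $T_h^n\sigma\to\omega$ whenever $h\to0$ and $nh\to\infty$.
\end{lemma}

\begin{proof}
Let $h_k\to0$ and $n_kh_k\to\infty$. The measures $T_{h_k}^j\delta_a$ increase with $j$ and the measures $T_{h_k}^j\bar\sigma$ decrease. All of them lie between $\delta_a$ and $\bar\sigma$, so they form a tight family.

Since $0\le A_\nu(\ii)\le\pi$ for every $\nu$, there is $j_k<n_k$ such that $\sigma_k:=T_{h_k}^{j_k}\delta_a$ satisfies
$$
A_{T_{h_k}\sigma_k}(\ii)-A_{\sigma_k}(\ii)\le\pi/n_k=o(h_k).
$$
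The function $A_{T_{h_k}\sigma_k}-A_{\sigma_k}$ is non-negative and harmonic. By Harnack's inequality it is $o(h_k)$ at every point of $\HH$.

Suppose that $\sigma_k\to\omega$ along a subsequence, and let $m_{k,\pm}$ be the overflow measures of $\sigma_k$. Dividing \eqref{one_step} by $h_k$ and using (F2), we get
$$
P[m_{k,+}/h_k]-P[m_{k,-}/h_k]\to J\circ F_\omega.
$$
By \eqref{density_bound} and Lemma \ref{lemma_cancellation}, $\omega$ is balanced. So the whole sequence $\sigma_k$ converges to the unique balanced measure $\omega$.

The same argument gives $j_k'<n_k$ such that $\bar\sigma_k:=T_{h_k}^{j_k'}\bar\sigma\to\omega$. It remains to note that $\sigma_k\preceq T_{h_k}^{n_k}\sigma\preceq\bar\sigma_k$.
\end{proof}

\begin{lemma}\label{lemma_boundary}
If $\omega$ is balanced, then $F=F_\omega$ extends to a continuous map from $\HH\cup\R$ to $\hat\C$, and $F(I)\subset\gamma[0,\infty)\cup\{\infty\}$.
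\end{lemma}

\begin{proof}
By \eqref{balanced}, the function $E:=M\circ F$ extends analytically across $(a,b)$ and is real there. Its derivative
\begin{equation}\label{E_prime}
E'(z)=\int_\R\frac{(m_+-m_-)(\d y)}{(y-z)^2}
\end{equation}
is non-decreasing on $(a,b)$.

{\it Continuity.} Let $Q=(y_-,0)\cup(0,y_+)$ and $O=\HH\cup(-\infty,y_-)\cup(y_+,\infty)$. These two sets cover the closure of $\HH$ in $\hat\C$, except for at most four points. The cluster set of $F$ at a point $x\in(a,b)$ is connected. It avoids $Q$ by (J2), since $J(F(z))\to0$ as $z\to x$. Each of its points in $O$ solves $M(\zeta)=E(x)$, and this equation has at most countably many solutions. So the cluster set is a single point, and $F$ extends continuously to $(a,b)$.

By (J2), $F((a,b))$ avoids a neighbourhood of each point of $Q$. By convexity, $E(a+)$ exists in $[-\infty,\infty]$. The same argument therefore shows that $F(x)$ has a limit as $x\downarrow a$. On $(-\infty,a)$ the function $F$ is analytic, negative and increasing, so it also has a limit as $x\uparrow a$.

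We now apply Lindel\"of's Theorem \cite[Section 5.64]{Titchmarsh} to the bounded function $(F-\ii)/(F+\ii)$. It shows that the two limits agree and that $F$ is continuous at $a$. The endpoint $b<\infty$ is treated in the same way. Note that
\begin{equation}\label{signs}
F(a)\le0\le F(b).
\end{equation}

{\it Location of the boundary values.} Suppose that the open set $\{x\in(a,b):F(x)\in D_-\}$ has a component $(x_0,x_1)$. On this interval $F$ takes no values in $Q$, and none in $D_-\cap\HH$, where $J<0$. So $F$ is real there and $-r_-<F\le y_-$. By reflection $F$ is analytic on $(x_0,x_1)$, and $F'\ge1$ there because $\im F(z)\ge\im z$. Hence $F<y_-$ on $(x_0,x_1)$, the point $x_1$ is finite, and $F(x_1)\in(-r_-,0]$.

If $F(x_1)<0$, then $F(x_1)\in D_-$. This forces $x_1=b$, which contradicts \eqref{signs}. Thus $F(x_1)=0$. By Proposition \ref{prop_spine}, $\phi(F(x))$ is negative and decreasing on $(x_0,x_1)$. Therefore
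$$
E'(x)=\phi(F(x))\frac{F'(x)}{F(x)^2}\to-\infty\quad\textnormal{as }x\uparrow x_1.
$$
This contradicts the monotonicity of $E'$.

Values in $D_+$ are excluded in the same way, using the left endpoint of a component. This proves the claim on $(a,b)$, and at the endpoints it follows by continuity.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_main}]
Let $\omega$ be balanced. We regard $F=F_\omega$ as a meromorphic function on $\Omega:=\hat\C\setminus[a,b]$. Let $K$ be the union of $F([a,b])$ and its mirror image in the real line. By Lemma \ref{lemma_boundary}, $K$ is a compact subset of $K_\infty\cup\{\infty\}$, and it is the cluster set of $F$ at the boundary of $\Omega$.

Let $U$ be a component of $\hat\C\setminus K$. The map $F:F^{-1}(U)\to U$ is proper. So all points of $U$ have the same number of preimages, counted with multiplicity and possibly zero.

As $K_\infty$ is nowhere dense, $U$ contains a point of $D_+\cup D_-$. Such a point is joined to the real line by a circular arc within $D_+\cup D_-$, so $U$ contains a real point. But $F$ takes real values only on the real line. There $F'\ge1$, and $F$ is negative to the left of $a$ and positive to the right of $b$. So a real point has at most one preimage, and hence so does every point of $\hat\C\setminus K$. Since this set is dense and $F$ is an open map, $F$ is injective.

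The range of an injective meromorphic function contains none of its boundary cluster values. Thus $K$ does not contain $\infty=F(\infty)$, and $F(\Omega)$ is the component of $\hat\C\setminus K$ that contains $\infty$.

The set $F([a,b])$ is a compact connected subset of the spine, so it equals $\gamma[r_0,r]$ for some $0\le r_0\le r$. By Proposition \ref{prop_spine}, the spine cannot meet both $(-\infty,0)$ and $(0,\infty)$. In view of \eqref{signs}, one of $F(a)$ and $F(b)$ is zero. So $r_0=0$ and $K=K_r$.

We have shown that $F$ maps $\Omega$ conformally onto $\Omega_r$. Since $F(z)/z\to1$ at infinity, $\capa K_r=\capa[a,b]=(b-a)/4$. This equation determines $r$, and the normalization at infinity then determines $F$. So there is at most one balanced measure. Lemma \ref{lemma_convergence} with $\bar\sigma=\delta_b$ shows that one exists and that it is attracting.
\end{proof}

The first consequence is a universality statement in the spirit of Sparre Andersen's arcsine law. It has no analogue for the classical two-barrier problem; see Example 1.

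\begin{corollary}\label{cor_arcsine}
The measure $\omega_{[a,b]}$ is the arcsine law, with density $1/\big(\pi\sqrt{(x-a)(b-x)}\big)$, if and only if $\mu$ is symmetric about zero.
\end{corollary}

\begin{proof}
The arcsine law has $F(z)=\sqrt{(z-a)(z-b)}$. This function maps $\hat\C\setminus[a,b]$ conformally onto the complement of $[-\ii r,\ii r]$, where $r=(b-a)/2$.

If $\mu$ is symmetric, then $c=0$ and $N$ is odd. So $B(\ii y)=0$, $\theta\equiv\pi/2$ and $K_r=[-\ii r,\ii r]$.

Conversely, if $\omega_{[a,b]}$ is the arcsine law, then $J(\ii y)=0$ for small $y>0$. Differentiating in $y$, we find that $\phi(\ii y)$ is purely imaginary. Hence $\phi(-\bar\zeta)=-\overline{\phi(\zeta)}$ in $\HH$, which means that $\mu$ is symmetric.
\end{proof}

We turn to the half-line. Define
$$
L(x):=1+\int_1^x\Pi(-\infty,-y)\d y,\qquad\m:=c+\int_{|y|>1}N(y)\d y.
$$
The mean drift $\m$ is used only when the positive part of the last integral is finite.

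\begin{theorem}\label{thm_WH}
Let $I=[0,\infty)$. The following conditions are equivalent.
\begin{itemize}
\item[(i)] The semigroup $\mathcal R_t$ has an invariant probability measure.
\item[(ii)] We have
\begin{equation}\label{test}
\int_1^\infty\frac{\Pi(x,\infty)}{L(x)}\d x<\infty,
\end{equation}
and either $L(\infty)=\infty$ or $\m<0$.
\item[(iii)] There exist a probability measure $\omega$ on $[0,\infty)$ and a function $f\in\CBF$ such that
\begin{equation}\label{WH}
z^2G_\omega'(z)\,\phi(F_\omega(z))=f(z),\qquad z\in\HH.
\end{equation}
\end{itemize}
If they hold, then the pair $(\omega,f)$ is unique, $\omega$ is attracting, and $F_\omega$ maps $\HH$ conformally onto $D_-\cap\HH$, fixing $0$ and $\infty$. The measure $\eta$ in representation \eqref{def_CBF} of $f$ is given by
\begin{equation}\label{ladder}
\eta(x,\infty)=\Pi(-\infty,F_\omega(-x)),\qquad x>0.
\end{equation}
If they fail, then for every probability measure $\sigma$ on $I$ and every $x>0$ we have $T_h^n\sigma[0,x]\to0$ whenever $h\to0$ and $nh\to\infty$. In that case also $\mathcal R_t\sigma[0,x]\to0$ as $t\to\infty$.
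\end{theorem}

\begin{proof}
Call a probability measure $\sigma$ on $\R$ {\it excessive} if $J\circ F_\sigma<0$ in $\HH$. A balanced measure is excessive, because $J\circ F_\omega=-P[m_-]$ and the open map $F_\omega$ cannot send $\HH$ into the spine.

Put $\beta(x):=N(x)/L(x)$, a non-increasing function on $[1,\infty)$. For $\zeta\in\HH$ with $|\zeta|=r\ge2$, formula \eqref{def_B} gives
\begin{equation}\label{J_large}
J(\zeta)=\int_1^\infty\frac{\im\zeta}{|\zeta-y|^2}N(y)\d y+\frac{\im\zeta}{r^2}\Big[c+O(1/r)-\int_1^\infty\frac{r^2|N(-y)|}{|\zeta+y|^2}\d y\Big],
\end{equation}
uniformly in $\arg\zeta$.

\smallskip
{\it Step 1: if (ii) holds, then there is an excessive measure.} From \eqref{J_large} we obtain $J(\zeta)\le\pi N(r/2)+H(r)\im\zeta/r^2$, where
$$
H(r)=c+O(1/r)+\int_1^{r/2}\frac{N(y)}{(1-y/r)^2}\d y-\int_1^r\frac{|N(-y)|}{(1+y/r)^2}\d y.
$$
If $L(\infty)<\infty$, then $H(r)\to\m<0$. If $L(\infty)=\infty$, the last integral is at least $(L(r)-1)/4$. The first integral is then at most $4\int_1^r\beta(y)L(y)\d y$, which is $o(L(r))$ by \eqref{test} and dominated convergence. In both cases $\limsup H(r)/L(r)<0$. So there are constants $C_1>0$ and $r_1\ge4$ such that
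\begin{equation}\label{sufficient}
J(\zeta)<0\quad\textnormal{if}\quad|\zeta|=r\ge r_1\quad\textnormal{and}\quad\im\zeta/r^2>C_1\beta(r/2).
\end{equation}

By \eqref{test}, for large $R\ge r_1$ there is a probability measure $\nu$ on $[R,\infty)$ with $\nu(\d y)\ge9C_1\beta(y/4)\d y$. Let $\sigma$ be the mixture of Cauchy laws with
$$
G_\sigma(z)=\int\frac{\nu(\d y)}{z+\ii y}.
$$
For $z\in\HH$ and $y\ge R$ we have $|z+\ii y|\ge\max(|z|,R)$. Hence $\zeta=F_\sigma(z)$ has modulus $r\ge\max(|z|,R)$, and
$$
\frac{\im\zeta}{r^2}=\int\frac{\im z+y}{|z+\ii y|^2}\nu(\d y)>\frac{\nu[r,2r]}{9r}\ge C_1\beta(r/2).
$$
By \eqref{sufficient}, $\sigma$ is excessive.

\smallskip
{\it Step 2: if there is an excessive measure $\sigma$, then there is an excessive measure $\omega$ on $[0,\infty)$ with the stated mapping property.} The set $D_-$ is unbounded, so $r_-=\infty$. Thus $D_-\cap\HH$ is a Jordan domain in $\hat\C$, bounded by the negative half-line and the spine. Let $F$ be the conformal map of $\HH$ onto this domain that fixes $\infty$, $-1$ and $0$. It extends to a homeomorphism of the closures, and it maps $(-\infty,0]$ onto itself and $[0,\infty)$ onto the spine.

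We have $F_\sigma=F\circ k$ for an analytic map $k:\HH\to\HH$, and $k(\ii y)\to\infty$ as $y\to\infty$. Let $\Delta(z):=\im z/|z+\ii|^2$. Then $\Delta(F_\sigma(\ii y))/\Delta(\ii y)\to1$, while $\Delta(k(z))/\Delta(z)$ is bounded away from zero by the Schwarz--Pick Lemma. Therefore
$$
\liminf_{w\to\infty}\Delta(F(w))/\Delta(w)<\infty.
$$
By the Julia--Carath\'eodory Theorem, $F(\ii y)/(\ii y)$ has a limit $\alpha\in(0,\infty)$. So $F(z/\alpha)=F_\omega(z)$ for a probability measure $\omega$. This measure is excessive, and it is supported on $[0,\infty)$ because $F_\omega$ is negative on $(-\infty,0)$.

\smallskip
{\it Step 3: this measure $\omega$ is the only balanced measure, and it is attracting.} Let $\omega'$ be balanced. It is excessive, so $k:=F_\omega^{-1}\circ F_{\omega'}$ maps $\HH$ into $\HH$. By Lemma \ref{lemma_boundary}, $k$ is continuous up to the real line. It is negative on $(-\infty,0)$ and takes values in $[0,\infty]$ on $(0,\infty)$. The values $0$ and $\infty$ are taken only on a null set. So the bounded harmonic functions $\arg k(z)$ and $\arg z$ have the same boundary values almost everywhere, and $k(z)/z$ is a positive constant. The normalization at infinity gives $k(z)=z$, that is, $\omega'=\omega$.

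Let $\bar\sigma$ be the translate of $\omega$ by $x\ge0$. It is excessive. By Lemma \ref{lemma_flux}, $\bar\sigma\boxplus\mu^{\boxplus s}$ is excessive for every $s$, and then \eqref{flux} gives $\bar\sigma\boxplus\mu^{\boxplus h}\preceq\bar\sigma$. Hence $T_h\bar\sigma\preceq\bar\sigma$.

Lemma \ref{lemma_convergence} now shows that $\omega$ is balanced and that $T_h^n\sigma\to\omega$ for every $\sigma$ supported on $[0,x]$. Compactly supported measures are dense for the Kolmogorov distance, which $T_h$ does not increase. So $\omega$ is attracting.

\smallskip
{\it Step 4: if there is an excessive measure $\sigma$ on $[0,\infty)$, then (ii) holds.} Let $0<\arg\zeta\le\pi/6$ and let $r=|\zeta|$ be large. The first integral in \eqref{J_large} is at least
$$
N(r)\big(\arg(\zeta-r)-\arg(\zeta-1)\big)\ge\tfrac\pi4N(r).
$$
Since $|\zeta+y|^2\ge r^2+y^2$, the second integral is at most $L(r)+r|N(-r)|\le3L(r)$. So there is $c_2>0$ such that, for these $\zeta$,
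\begin{equation}\label{necessary}
J(\zeta)<0\quad\textnormal{implies}\quad\im\zeta/r^2\ge c_2\beta(r).
\end{equation}

Split $\sigma=\sigma'+\sigma''$ into its parts on $[0,n/2]$ and $(n/2,\infty)$. By dominated convergence, $xG_{\sigma'}(x+\ii)\to1$ as $n\to\infty$, uniformly in $x\in[n,2n]$. The mass of $\sigma''$ tends to zero. By Kolmogorov's weak type inequality, the set of $x$ with $|G_{\sigma''}(x+\ii)|>1/(8n)$ has measure $o(n)$.

Thus, for large $n$, we have $|xG_\sigma(x+\ii)-1|\le1/2$ on a subset of $[n,2n]$ of measure at least $n/2$. On this subset $\zeta=F_\sigma(x+\ii)$ satisfies $\arg\zeta\le\pi/6$ and $2n/3\le|\zeta|\le4n$. By \eqref{necessary},
$$
-\int_n^{2n}\im G_\sigma(x+\ii)\d x\ge\tfrac12c_2n\beta(4n).
$$
The corresponding integral over $\R$ equals $\pi$. Summing over $n=2^j$, we obtain \eqref{test}.

Suppose that $L(\infty)<\infty$. Then $N$ is integrable on $\{|y|>1\}$, and $B(\zeta)\to\m$ as $\zeta\to\infty$ non-tangentially. Hence $yJ(F_\sigma(\ii y))\to\m$. By Harnack's inequality, $yJ(F_\sigma(\ii y))\le J(F_\sigma(\ii))<0$ for $y\ge1$. So $\m<0$.

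\smallskip
{\it Step 5: if (ii) fails, then all mass escapes.} Suppose that $T_{h_k}^{n_k}\sigma[0,x]\ge\epsilon>0$ for some $h_k\to0$ and $n_kh_k\to\infty$. By (F1), the recursion on $[0,\infty)$ dominates the recursion on $[0,b]$ started from $\delta_0$. Theorem \ref{thm_main} then gives $\omega_{[0,b]}[0,x]\ge\epsilon$ for every $b$.

Let $\lambda$ be a vague limit point of $\omega_{[0,b]}$ as $b\to\infty$. Its mass $q$ is positive, and $F_\lambda$ is a locally uniform limit of the functions $F_{\omega_{[0,b]}}$ in $\C\setminus[0,\infty)$. By \eqref{cap_bounds}, $F_{\omega_{[0,b]}}$ omits $K_{b/4}$. By Hurwitz's Theorem, $F_\lambda$ omits $K_\infty$. Its range is connected and contains negative numbers, so it lies in $D_-$.

Therefore $F_\lambda(qz)$ is the reciprocal Cauchy transform of an excessive probability measure on $[0,\infty)$, and (ii) holds by Step 4. This proves the claim about $T_h^n$. The claim about $\mathcal R_t$ follows by a diagonal argument.

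\smallskip
{\it Step 6: a probability measure $\omega$ on $[0,\infty)$ is balanced if and only if it satisfies \eqref{WH} for some $f\in\CBF$.} For $f$ as in \eqref{def_CBF} we have
$$
\frac{f(z)}{z^2}=\int_\R\frac{m_f(\d y)}{(y-z)^2},\qquad m_f(\d y):=d\,\delta_0(\d y)+\eta(-y,\infty){\mathbf 1}_{\{y<0\}}\d y.
$$
Also $(M\circ F_\omega)'=-\phi(F_\omega)G_\omega'$. So \eqref{WH} says that $J\circ F_\omega+P[m_f]$ is constant. Letting $z=\ii y$ with $y\to\infty$, we see that the constant is zero. Thus \eqref{WH} is equivalent to \eqref{balanced} with $m_-=m_f$.

It remains to check that, for a balanced $\omega$, the measure $m_-$ has this form. On $(-\infty,0)$ the function $F_\omega$ is analytic and negative, with $F_\omega'\ge1$. By (J2), $m_-$ has density $\Pi(-\infty,F_\omega(y))$ there. This density is non-decreasing, vanishes at $-\infty$ and is integrable near zero. So $m_-=m_f$, where $d=m_-(\{0\})$ and $\eta$ is given by \eqref{ladder}.

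\smallskip
Steps 1, 2, 3 and 6 show that (ii) implies (i), (iii) and the statements about $(\omega,f)$. Step 5 shows that (i) implies (ii). Steps 6 and 4 show that (iii) implies (ii).
\end{proof}

\begin{remark}
Let $S$ be the free subordinator associated with $f$. The process $-S$ has Voiculescu transform $-f$. Let $M_{-S}$ be the function built from $-f$ in the same way as $M$ is built from $\phi$. Up to an additive constant, equation \eqref{WH} reads
$$
M\circ F_\omega=M_{-S}.
$$
For a classical L\'evy process drifting to $-\infty$, the Wiener--Hopf factorization takes the following form. The characteristic exponent, multiplied by the characteristic function of the supremum, is the characteristic exponent of minus the descending ladder height process. So $S$ plays the part of the ladder height, and composition takes the place of multiplication.
\end{remark}

The next result shows that the free supremum behaves differently from the classical one. With bounded positive jumps it is bounded, and a sufficiently high second barrier has no effect on the stationary law.

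\begin{corollary}\label{cor_shape}
Assume the conditions of Theorem \ref{thm_WH}. Let $\ell:=4\capa K_{r_+}$, with $\ell=\infty$ if $r_+=\infty$. Then $\omega$ consists of a possible atom at zero and of a continuous, strictly decreasing density on $(0,\ell)$. We have $\ell<\infty$ if and only if $y_+<\infty$. In that case $\omega_{[0,b]}=\omega$ for every $b>0$ with $b\ge\ell$.
\end{corollary}

\begin{proof}
The function $F_\omega$ maps $[0,\infty)$ homeomorphically onto the spine. So on $(0,\infty)$ the measure $\omega$ has the continuous density $-\pi^{-1}\im(1/\gamma(r))$, where $r=|F_\omega(x)|$ increases with $x$. This density is positive exactly on $(0,\ell')$, where $\ell'$ is the point that corresponds to $r=r_+$. It tends to zero at $\ell'$.

In the variable $w=1/\zeta$ we have $\partial J/\partial\re w=-\im\phi(\zeta)>0$. So $J$ vanishes at most once on each horizontal line in the lower $w$-half-plane. Hence the density is injective on $(0,\ell')$, and therefore strictly decreasing.

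We have $r_+\ge y_+$. If $y_+<\infty$, then \eqref{LK2} gives $\phi(r)\to\m\in[-\infty,0)$ as $r\to\infty$, so $r_+<\infty$. In this case let $b>0$ with $b\ge\ell'$. By reflection, $F_\omega$ maps $\hat\C\setminus[0,b]$ conformally onto $\Omega_r$ with $r=F_\omega(b)$. So $\omega=\omega_{[0,b]}$ by Theorem \ref{thm_main}. Taking $b=\ell'$ gives $\ell'=\ell$. (If $r_+=0$, both numbers are zero.)
\end{proof}

Finally, suppose that $\Pi(-\infty,0)=0$, $\int_1^\infty x\Pi(\d x)<\infty$ and $\m<0$. Define
$$
\Psi(s):=|\m|s+\frac{vs^2}2+\int_{(0,\infty)}\big(xs-\ln(1+xs)\big)\Pi(\d x),\qquad s\ge0,
$$
and let $\psi$ be its inverse. There is a classical spectrally positive L\'evy process $\xi$ with $\e[e^{-s\xi_t}]=e^{t\Psi(s)}$. Its L\'evy density is the completely monotone function $y^{-1}\int e^{-y/x}\Pi(\d x)$. Let $\Theta$ be the time that the classical dam with net input $\xi$, started in its stationary law, needs to become empty.

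\begin{corollary}[Free Pollaczek--Khinchine formula]\label{cor_PK}
Under these assumptions, for all $u,w>0$,
\begin{equation}\label{PK}
\int_{[0,\infty)}\frac{\omega(\d x)}{1+ux}=\frac{\psi(|\m|u)}u
\qquad\textnormal{and}\qquad
\int_{(0,\infty)}e^{-w/x}\omega(\d x)=\p(|\m|\Theta>w).
\end{equation}
\end{corollary}

\begin{proof}
By \eqref{ladder}, $f$ is a constant $d$. Since $y_-=0$, equation \eqref{WH} extends to $z<0$. Let $s(u):=-G_\omega(-1/u)$. By \eqref{LK} we have $\Psi'(s)=-\phi(-1/s)$, so \eqref{WH} becomes $\Psi'(s(u))s'(u)=d$. Letting $u\to0$ gives $d=|\m|$. Hence $s(u)=\psi(|\m|u)$, which is the first formula.

The stationary content of the classical dam has Laplace transform $|\m|s/\Psi(s)$. The time to become empty from level $y$ has Laplace transform $e^{-y\psi(q)}$. Both facts can be found in \cite{Kyprianou}. Thus $\e[e^{-q\Theta}]=|\m|\psi(q)/q$.

By the first formula, $|\m|\Theta$ is distributed as the product of a standard exponential variable and an independent variable with law $\omega$. This is the second formula.
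\end{proof}

\section{Examples}\label{section_Examples}

In the first three examples the stationary law can be computed. The last one concerns the test \eqref{test}.

\subsection*{Example 1}

Let $\mu$ be a strictly free stable law \cite{BP,HK}, with
$$
\phi(\zeta)=-e^{\ii\pi\alpha\rho}\zeta^{1-\alpha},\qquad0<\alpha\le2,\quad0<\rho<1,\quad\max(\rho,1-\rho)\le1/\alpha.
$$
Then $J(re^{\ii\chi})=\alpha^{-1}r^{-\alpha}\sin(\alpha(\pi\rho-\chi))$, so the spine is the ray at angle $\pi\rho$. For $I=[0,1]$, the map in Theorem \ref{thm_main} is the straight slit map $F(z)=z^{1-\rho}(z-1)^\rho$. Therefore
$$
\omega_{[0,1]}(\d x)=\frac{\sin\pi\rho}\pi x^{\rho-1}(1-x)^{-\rho}\d x.
$$
This is the Beta$(\rho,1-\rho)$ law, and it does not depend on $\alpha$. The classical stable process with index $\alpha$ and positivity parameter $\rho$ has stationary law Beta$(\alpha\rho,\alpha(1-\rho))$; see \cite{AAGP}. The two laws agree when $\alpha=1$, as they must, since free and classical convolution with a Cauchy law coincide.

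\subsection*{Example 2}

For free Brownian motion with drift $-\kappa<0$ we have $\phi(\zeta)=-\kappa+1/\zeta$ and $B(\zeta)=-\kappa+\re(1/\zeta)$. Thus $r_+=1/\kappa$, the set $K_{r_+}$ is the circle with diameter $[0,1/\kappa]$, and $\ell=2/\kappa$. For $b\le2/\kappa$,
$$
\omega_{[0,b]}(\d x)=\frac{1+\kappa(b/2-x)}{\pi\sqrt{x(b-x)}}\d x.
$$
Indeed, this probability measure has $G(z)=\kappa+(1+\kappa(b/2-z))/\sqrt{z(z-b)}$, so that
$$
M(F(z))=\kappa G(z)-\frac{G(z)^2}2=\frac{(1+\kappa b/2)^2}{2bz}-\frac{(1-\kappa b/2)^2}{2b(z-b)}.
$$
Hence it is balanced. The measure $m_+$ in \eqref{balanced} is an atom at $b$ of mass $(1-\kappa b/2)^2/(2b)$, which vanishes at $b=\ell$. By Corollary \ref{cor_shape}, the free supremum has the Marchenko--Pastur density $\frac\kappa\pi\sqrt{(2/\kappa-x)/x}$ on $(0,2/\kappa)$.

\subsection*{Example 3}

Consider a dam with unit release rate whose input is a free Poisson process of intensity $\varrho\in(0,1)$. Here $\phi(\zeta)=\varrho\zeta/(\zeta-1)-1$ and $\Psi(s)=s-\varrho\ln(1+s)$. The classical dam in Corollary \ref{cor_PK} is therefore fed by a Gamma subordinator. This connects Examples 2 and 3 of \cite{Kuznetsov}.

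By \eqref{PK}, the Cauchy transform of the stationary content solves
$$
G_\omega(z)+\varrho\ln(1-G_\omega(z))=\frac{1-\varrho}z.
$$
Letting $u\to\infty$ in \eqref{PK}, we get $\omega(\{0\})=1-\varrho$, as for a classical queue. However, the free content is bounded. We have $G_\omega(\ell)=1/r_+=1-\varrho$, so the right endpoint of the support is
$$
\ell=\frac{1-\varrho}{1-\varrho+\varrho\ln\varrho}.
$$

\subsection*{Example 4}

A classical L\'evy process with $L(\infty)=\infty$ has a finite supremum if and only if
$$
\int_1^\infty\frac x{L(x)}\Pi(\d x)<\infty.
$$
This is Erickson's test; see \cite{Erickson} and \cite[Chapter 4]{Doney}. It is not equivalent to \eqref{test}. Take
$$
\Pi(x,\infty)=(\ln x)^{-2},\qquad\Pi(-\infty,-x)=(\ln x)^{-1},\qquad x\ge e.
$$
Then $L(x)\sim x/\ln x$. Erickson's integral converges like $\int^\infty\d x/(x\ln^2x)$, while the integral in \eqref{test} diverges like $\int^\infty\d x/(x\ln x)$. So the classical dam has a stationary law, but in the free dam with the same triplet all mass escapes to infinity. The Bercovici--Pata bijection \cite{BP} therefore does not preserve the existence of a stationary law.

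\end{document}
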